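# Superexponentially Small Oscillations in Chains of Mean Field Models with Tuned Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an infinite chain of Curie-Weiss systems below the critical temperature, coupled through a ferromagnetic window of range $w$. Hassani, Macris and Urbanke found that the van der Waals curve of such a chain oscillates with an amplitude exponentially small in $w$. We ask how much can be gained by choosing the window, and measure the amplitude by the largest field at which a kink remains pinned. For every fixed subcritical temperature, every $\alpha>0$ and all large $w$, we construct a non-negative window, tuned to that temperature, whose amplitude is at most $\exp(-w^{2-\alpha})$. The construction applies to the Curie-Weiss model itself and to every member of a family of small analytic perturbations of its free energy. For almost every member of this family and all large $w$, we prove that no window of range $w$ has amplitude below $\exp(-Cw^2)$. The exponent $2$ is therefore optimal for almost every member. We do not prove the lower bound for the unperturbed model.

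## 1 Introduction

Spatial coupling allows an iterative decoder to work almost up to the threshold of optimal decoding [2]. At a finite coupling width a gap remains, because the front separating the decoded part of the chain from the rest can be trapped by the lattice. Potential function arguments bound this gap by $O(1/w)$ for a broad class of scalar recursions [3]; see also [4]. The gaps seen numerically are far smaller.

Hassani, Macris and Urbanke [1] isolated the phenomenon in a chain of Curie-Weiss (CW) models. There the gap is the amplitude of the oscillations of the van der Waals curve about the Maxwell plateau. Their asymptotic analysis, which is formal and supported by numerics, gives an amplitude $e^{-cw}$ for a window of fixed shape. It also gives two kinks per lattice site, one stable and one unstable. The shape affects only the constant $c$ and the prefactor.

In applications the window is chosen by the designer, so it is natural to ask for the smallest amplitude that a window of range $w$ can achieve. We prove two results.

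* At any fixed subcritical temperature and for large $w$, a suitably tuned ferromagnetic window has amplitude at most $\exp(-w^{2-o(1)})$. It supports at least $w^{1-o(1)}$ kinks per lattice site. The individual system is left unchanged (Theorem 1).
* For almost every member of a family of small analytic perturbations of the CW free energy, and for large $w$, all windows of range $w$ have amplitude at least $\exp(-Cw^2)$ (Theorem 2).

The tuned windows satisfy the conditions imposed in [1], but their shape depends on $w$ and on the temperature. They do not contradict the formulas of [1] for a fixed shape.

The exponent $2$ has a simple interpretation. The force that the lattice exerts on a kink is a periodic function of the kink's position, and its $n$-th harmonic should be of order $e^{-cnw}$. With $w$ couplings one may hope to cancel about $w$ harmonics. The difficulty is to control that many exponentially small quantities independently while keeping the couplings positive.

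We do this by adding to a smooth window a modulation that is nearly commensurate with the lattice. The modulation barely changes the kink on the real axis. In the complex plane it brings the local field close to a pole of the response function at a long row of points. Each harmonic of the force then responds to its own slow modulation of the window.

Several earlier works are related. Caltagirone, Franz, Morris and Zdeborová [5] varied the window of the CW chain to increase the speed of the front. Exponential upper bounds on the Peierls-Nabarro barrier were proved for nonlocal discrete Schrödinger equations in [6]. Lattice models with no barrier at all can be obtained by designing the nonlinearity [7, 8, 9], which here is prescribed. Section 3 borrows from Flach, Zolotaryuk and Kladko [7] the idea of choosing the profile first, but solves for the coupling. Halving of the period of the Peierls-Nabarro potential at special parameter values was reported in [10]. We know of no earlier superexponential bound obtained by designing the couplings, nor of a lower bound uniform over all windows.

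Among the tools, estimating harmonics from a line near a complex singularity is standard in the theory of separatrix splitting [11]. The lower bound is a quantitative form of the convexity argument of Mañé [12] and of Bernard and Contreras [13].

Section 2 defines the model and states the results. Section 3 constructs a continuum kink, Section 4 introduces the modulation, and Section 5 cancels the harmonics. Section 6 proves the lower bound and Section 7 lists open questions. An operator estimate is proved in the Appendix.

## 2 The chain and its pinning field

### 2.1 Individual system

Fix $J>1$, with the inverse temperature absorbed in $J$. The CW free energy is
$$\Phi_0(m)=-\frac J2m^2+\frac{1+m}2\ln\frac{1+m}2+\frac{1-m}2\ln\frac{1-m}2 .$$
Its minima are $\pm m_+$, where $m_+=\tanh\lambda$ and $\lambda=Jm_+$. They satisfy $J(1-m_+^2)<1$.

For a sequence $X=(X_j)_{j\ge0}$ with $|X_j|\le\delta$, and with $v=\operatorname{artanh}m$, set
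$$\Phi_X(m)=\Phi_0(m)+f_X(v),\qquad f_X(v)=(v^2-\lambda^2)^2\sum_{j\ge0}X_j\,(v/R)^{2j}. \tag{1}$$
The CW model is $X=0$. The constants $R$ and $\delta$ depend only on $J$. We first take $R\ge 12J$ large, as specified in Section 3, and then $\delta>0$ small. Only magnetizations with $|v|\le R/2$ are considered. For small $\delta$, the function $\Phi=\Phi_X$ has the following properties, uniformly in $X$.

a) It is even, its critical points are $0$ and $\pm m_+$, and $\Phi''>0$ for $|m|\ge m_+$. On $[-m_+,m_+]$, the function $W=\Phi-\Phi(m_+)$ lies between two positive multiples of $(v^2-\lambda^2)^2$.

b) We have $\Phi'(m)+Jm=v+\psi(v)$, where $\psi=f_X'\cosh^2$. Both $\psi$ and $\psi'$ are $O(\delta)$ on the complex disc $|v|\le R/2$. The response function
$$\phi=\tanh\circ(\mathrm{id}+\psi)^{-1}$$
is odd and meromorphic on $|u|\le R/3$, with positive derivative on the real axis. Since $\psi$ has double zeros at the poles of $\tanh$, the function $\phi$ has the same poles as $\tanh$, all simple with residue $1$.

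### 2.2 Coupled chain

A *window of range $w$* is a sequence $K=(K_k)_{k\in\mathbb Z}$ such that
$$K_k=K_{-k}\ge0,\qquad K_k=0\ \text{ for }|k|>w,\qquad \sum_kK_k=J .$$
These are the couplings allowed in [1]. The mean field equations in an external field $h$ are
$$m_z=\phi\Big(h+\sum_kK_km_{z-k}\Big),\qquad z\in\mathbb Z, \tag{2}$$
or equivalently $\sum_kK_k(m_{z-k}-m_z)=\Phi'(m_z)-h$. We take the chain infinite from the outset.

Let $h\ge0$ be such that $\Phi'(m)=h$ has a negative solution, and let $m_-(h)$ and $m_+(h)$ be its smallest and largest solutions. A *kink at field $h$* is a solution of (2) with values in $[m_-(h),m_+(h)]$ that tends to $m_\pm(h)$ as $z\to\pm\infty$. Kinks are the states that make up the oscillating part of the van der Waals curve. We therefore measure its amplitude by the *pinning field*
$$h_c(K)=\sup\{h\ge0:\text{ there is a kink at field }h\},\qquad \sup\emptyset=0 .$$

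**Theorem 1.** *Let $J>1$ and $\alpha>0$, and let $X$ be any sequence as in (1), for instance $X=0$. For every sufficiently large $w$ there is a window $K$ of range $w$, depending on $J$, $X$ and $\alpha$, such that*
$$h_c(K)\le\exp(-w^{2-\alpha}).$$
*At $h=0$ this window has at least $w^{1-\alpha}$ kinks, no two of which are translates of each other.*

**Theorem 2.** *Let $J>1$, and let the $X_j$ be independent and uniform on $[-\delta,\delta]$. There is $C_*=C_*(J)$ such that, for every large $w$ and outside an event of probability at most $e^{-w^3}$,*
$$h_c(K)\ge\exp(-C_*w^2)\quad\text{for all windows $K$ of range $w$.}$$

The window in Theorem 2 may be chosen with full knowledge of $X$. By the Borel-Cantelli lemma, the two theorems give
$$\inf_K h_c(K)=\exp(-w^{2+o(1)})\qquad\text{for almost every }X.$$

**A comparison principle.** We will bound $h_c$ by exhibiting an approximate kink that can be translated continuously. The argument is the usual sliding method [14].

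**Lemma 1.** *Let $\varepsilon>0$ and $0\le\eta\le1$. Suppose that $\mathfrak m:\mathbb R\to(-1,1)$ is continuous, tends to $\pm m_+$ at $\pm\infty$, and satisfies*
$$\mathfrak m(x)\le\phi\Big(\eta+\sum_kK_k\mathfrak m(x-\varepsilon k)\Big)\quad\text{for all }x.$$
*Then $h_c(K)\le\eta$.*

*Proof.* Let $m$ be a kink at a field $h>\eta$. By a), $m_-(h)>-m_+$. The hypothesis gives $\Phi'(\sup\mathfrak m)\le\eta$, so $\sup\mathfrak m<m_+(h)$. Hence the continuous function
$$s\mapsto\inf_z\big(m_z-\mathfrak m(s+\varepsilon z)\big)$$
is positive for very negative $s$. It is negative for large $s$, so it has a zero. At this zero the infimum is attained at some site $z$, because the limits as $z\to\pm\infty$ are positive. At that site, (2) and the monotonicity of $\phi$ give $m_z>\mathfrak m(s+\varepsilon z)$, a contradiction. ∎

## 3 A smooth continuum kink

We need a smooth positive window whose continuum kink has simple poles as its nearest singularities. We choose the kink first and then solve for the window.

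Let $S=\{x=t+iy:|y|\le\pi/2\}$. Our Fourier convention is $\hat f(\xi)=\int f(t)e^{i\xi t}dt$. For a real even Schwartz function $f$, put $\mathcal Tf=\frac1\pi f*\tanh$. On the line $\operatorname{Im}x=y$ its Fourier transform is
$$\frac{i\,\hat f(\xi)\,e^{\xi y}}{\sinh(\pi\xi/2)},\qquad \xi\ne0. \tag{3}$$
Thus $\mathcal Tf$ is holomorphic inside $S$ and smooth on $S$, and its derivative is a Schwartz function on each horizontal line, uniformly in $y$. It is bounded, odd and real on $\mathbb R$, and $\operatorname{Im}\mathcal Tf(t+i\pi/2)=f(t)$. By the maximum principle these properties characterize it.

**Lemma 2.** *There are $r>0$ and real even Schwartz functions $\rho$ and $g$, with $\int g=J$ and $g(t)\ge ce^{-\sqrt{|t|}}$ for some $c>0$, such that*
$$\mu=r\tanh+\mathcal T\rho\quad\text{and}\quad U=g*\mu\quad\text{satisfy}\quad\mu=\phi(U). \tag{4}$$
*Moreover $U=\mathcal T\tilde b$ for a Schwartz function $\tilde b$, $U'>0$ on $\mathbb R$, and $U(\pm\infty)=\pm\lambda$. On $S$ we have $|U|\le R/4$, $|\operatorname{Im}U|\le2$ and*
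$$|U(x)\mp i\pi/2|\asymp\min(1,|x\mp i\pi/2|). \tag{5}$$

*Proof.* Choose $0<\theta\le1$ with $J(1-m_+^2)e^{\theta\lambda}<1$, and let $\omega(t)=\exp(-\theta(1+t^2)^{1/4})$. Then $\omega(t-s)\le e^{\theta|s|}\omega(t)$ and $\omega*\omega\le C\omega$.

For small $\sigma>0$, take a smooth even function $b\ge\sigma\omega$, non-increasing on $[0,\infty)$, with
$$b=\frac\pi2\ \text{ on }[0,t_\sigma],\qquad b=\sigma\omega\ \text{ on }[t_\sigma+\sigma^2,\infty),\qquad\int b=\pi\lambda .$$
Then $t_\sigma\to\lambda$ as $\sigma\to0$. Write $b(t)=\frac\pi2\mathbb P(Y>|t|)$ for a random variable $Y\ge t_\sigma$ of mean $\lambda$, and set
$$V(x)=\mathcal Tb(x)=\frac12\,\mathbb E\ln\frac{\cosh(x+Y)}{\cosh(x-Y)} .$$
Inside $S$ we have $|\operatorname{Im}V|<\pi/2$. For $t>0$,
$$\operatorname{Re}V(t+i\pi/2)=\frac12\,\mathbb E\ln\frac{\sinh(t+Y)}{\sinh|t-Y|}\ge\min(t,t_\sigma).$$
By reflection $V$ is analytic at $i\pi/2$, where $V=i\pi/2$ and $V'=\mathbb E\coth Y$.

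It follows that the only poles of $\mu=\tanh V$ in $S$ are $\pm i\pi/2$. They are simple, with residue $r=1/\mathbb E\coth Y$, and $r\to m_+$ as $\sigma\to0$. Therefore $\mu=r\tanh+\mathcal T\rho$, where $\rho=0$ on $[-t_\sigma,t_\sigma]$ and elsewhere
$$\rho(t)=\frac{\sin2b(t)}{\cosh\big(2\operatorname{Re}V(t+i\pi/2)\big)+\cos2b(t)}\ge0 .$$
This function is bounded uniformly in $\sigma$. For $|t|\ge t_\sigma+\sigma^2$ it is at most $(1-m_+^2+o(1))\sigma\omega$.

Now use $b\le\frac\pi2\mathbf 1_{|t|\le t_\sigma+\sigma^2}+\sigma\omega$. The part of $\rho$ on the two intervals of length $\sigma^2$ contributes $O(\sigma^2)\omega$ to $\rho*b$, so
$$\rho*b\le\big(\pi\lambda(1-m_+^2)e^{\theta\lambda}+o(1)\big)\,\sigma\omega .$$
Since $\lambda/r\to J$, we can fix $\sigma$ and $\vartheta<1$ such that
$$\rho*b\le\vartheta\,\pi r\,b. \tag{6}$$

So far everything depends only on $J$. Take $R\ge4\sup_S|V|+4$ and put $U=V+\psi(V)$. Then $\mu=\phi(U)$. Also $U=\mathcal T\tilde b$ with $|\tilde b-b|\le C\delta b$, because $\psi$ is real on the real axis. Define
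$$g=\frac1{\pi r}\sum_{j\ge0}\Big(-\frac{\rho}{\pi r}\Big)^{*j}*\tilde b .$$
Integrating (6) gives $\|\rho\|_1\le\vartheta\pi r$. So $\hat g=\hat{\tilde b}/(\pi r+\hat\rho)$ is a Schwartz function, and $g*\mu=U$. Letting $x\to+\infty$ gives $\int g=J$.

With $b$ in place of $\tilde b$, the series alternates and its terms decrease by (6). Its sum is then at least $(1-\vartheta)b$. Hence
$$\pi r\,g\ge\Big(1-\vartheta-\frac{C\delta}{1-\vartheta}\Big)b,$$
which gives the lower bound on $g$ for small $\delta$. The other properties pass from $V$ to $U$, since $\mathrm{id}+\psi$ is $C^1$-close to the identity and fixes $\pm\lambda$ and $\pm i\pi/2$. ∎

## 4 A modulated window

**Scales and conventions.** Fix $X$ and an integer $\ell\ge2$. For a large integer $\kappa$, set
$$p=\kappa^\ell,\quad q=\kappa p+1,\quad \Omega=\kappa p,\quad \Lambda=\kappa q,\quad \varepsilon=\frac{2\pi}\Lambda,\quad N=\frac p\kappa,\quad y_*=\frac\pi2-\frac1\Omega . \tag{7}$$
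Here $\varepsilon$ is the lattice spacing, $\Omega$ is the frequency of the modulation, and $N$ is the number of harmonics to be cancelled. A lattice kernel acts on functions by $(Kf)(x)=\sum_kK_kf(x-\varepsilon k)$. We work in the strip $S_*=\{|\operatorname{Im}x|\le y_*\}$ and call $\operatorname{Im}x=y_*$ the *upper line*.

The *band at $c$* is the frequency interval $[c-\kappa/4,c+\kappa/4]$. All our bands are centred at multiples of $\kappa$, so two of them meet only if their centres coincide. Since $p$ and $q$ are coprime,
$$j\Omega\in\Lambda\mathbb Z\iff q\mid j. \tag{8}$$

A quantity is *moderate* if it is $O(\kappa^C)$ for some $C$, and *negligible* if it is $O(\kappa^{-A})$ for every $A$. A function on a horizontal line is negligible if each of its Sobolev norms is. A lattice kernel $(c_k)$ is negligible if $\sum(1+|k|)|c_k|$ is. We write $\simeq$ for equality up to a negligible error.

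Let $\zeta$ be smooth and even, equal to $1$ on $[-\frac18,\frac18]$ and supported in $[-\frac14,\frac14]$. Let $\Pi_y$ be the Fourier multiplier $e^{y\xi}\zeta(\xi/\kappa)$, and put $\Pi=\Pi_0$. We use two elementary facts.

* If $f$ stays in a bounded set of Schwartz space, then $\Pi f-f$ is negligible in every Schwartz seminorm.
* For $|y|\le1/\kappa$, the operator $\Pi_y$ is convolution with $\kappa k(\kappa t)$, where $k$ stays in a bounded set of Schwartz space. It is thus uniformly bounded on $L^1$ and $L^\infty$. For $f$ in a bounded set of $C_c^\infty$, the function $\Pi_yf$ is negligible, with any polynomial weight, at any fixed distance from the support of $f$.

**The profile.** Let $x_0>0$ be a small constant, independent of $\kappa$. In bounds of the form $Cx_0$ the constant $C$ does not depend on $x_0$; other constants may.

Choose a smooth even function $0\le\chi\le1$, supported in $x_0\le|t|\le x_0+x_0^2$ and equal to $1$ on some interval, such that
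$$\|\chi^j\|_{C^k}\le C_k\,j\qquad(j\ge1,\ k\ge0). \tag{9}$$
The usual cutoff built from $e^{-1/t}$ has this property. Indeed, it satisfies $|\chi^{(i)}|\le C_k(1-\chi)^{1-1/k}$ for $1\le i\le k$. A term of $(\chi^j)^{(k)}$ with $n\le k$ differentiated factors is then at most $C_kj^n\chi^{j-n}(1-\chi)^{n-n/k}\le C_k'j$.

With $U_*(t)=U(t+iy_*)$, define
$$B=-\Big(1-\frac1p\Big)\chi\,\Big(U_*-\frac{i\pi}2\Big),\qquad G_+(x)=\frac1{2\pi}\int\widehat{\Pi B}(\xi)\,e^{-i(\Omega+\xi)(x-iy_*)}d\xi ,$$
and let $G(x)=G_+(x)-G_+(-x)$. The function $B$ stays in a bounded set of $C_c^\infty$, and it satisfies $|B|\le Cx_0$ and $B(-t)=-\overline{B(t)}$. Hence $G$ is entire, odd and real on $\mathbb R$.

For $|y-y_*|\le1/\kappa$ we have
$$G_+(t+iy)=e^{\Omega(y-y_*)}e^{-i\Omega t}\,\Pi_{y-y_*}B(t).$$
For smaller $y$ the integrand defining $G_+$ carries a factor at most $e^{-p/2}$. Consequently $G\simeq Be^{-i\Omega t}$ on the upper line, and $G$ is negligible for $|y|\le1$. Throughout $S$,
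$$|G|\le Cx_0,\qquad |G|\le\frac{C}{1+t^2},\qquad G\text{ is negligible for }|t|\le\frac{x_0}2, \tag{10}$$
and $G'$ is moderate.

On both boundary lines of $S_*$ we have $|G|\le(1-\frac1{2p})|U\mp i\pi/2|$, by (5) and the definition of $B$. By the maximum principle this holds in all of $S_*$. So $u=U+G$ stays at distance at least $c/(p\Omega)$ from the poles of $\phi$. The functions
$$M=\phi(u),\qquad a=\phi'(u)$$
are therefore holomorphic and moderate on $S_*$. The function $M$ is our approximate kink.

**Its spectrum.** On the upper line, Taylor expansion in $Be^{-i\Omega t}$ gives
$$M\simeq\sum_{j\ge0}M_je^{-ij\Omega t},\qquad M_j=\frac{\phi^{(j)}(U_*)B^j}{j!}.$$
On the support of $\chi$, the value $U_*$ is within $Cx_0$ of $i\pi/2$. Separating the pole of $\phi$ from its regular part, we find for $j\ge1$
$$M_j=\frac{(1-1/p)^j\chi^j}{U_*-i\pi/2}+O(2^{-j})\quad\text{in every }C^k. \tag{11}$$
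By (9), $\|M_j\|_{C^k}\le C_kje^{-j/p}$. Likewise the Taylor coefficients $a_j$ of $a$ satisfy $\|a_j\|_{C^k}\le C_kj^2e^{-j/p}$ for $j\geq1$. The powers of $j$ do not grow with $k$, and $q/p>\kappa$. Hence, on the upper line,
$$M\simeq M^\sharp:=M_0+\sum_{1\le j<q/2}e^{-ij\Omega t}\,\Pi M_j,\qquad a\simeq a_0+\sum_{1\le j<q/2}e^{-ij\Omega t}\,\Pi a_j . \tag{12}$$
The $j$-th term of each sum has its spectrum in the band at $j\Omega$.

For $M_0=\mu(\cdot+iy_*)$, formulas (3) and (4) give, for every $A$,
$$\hat M_0(\xi)=2\pi ir\,e^{-\xi/\Omega}\,\mathbf 1_{\xi>0}+O(|\xi|^{-A}),\qquad|\xi|\ge1. \tag{13}$$
Thus the parts of $M_0$ with frequencies $\xi\le-\kappa/2$ or $\xi\ge\Lambda/2$ are negligible.

**The window.** Let $\chi_0$ be an even cutoff, equal to $1$ on $[-\frac12,\frac12]$ and supported in $[-1,1]$. For $f=B$ and $f=M_1$ put $\tilde f=\frac{e}{2\pi ir}\chi_0\,\Pi_{1/\Omega}f$, and define
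$$\gamma=\sum_{j\ge0}(-\tilde M_1)^{*j}*\tilde B .$$
We have $|M_1|\le C/x_0$ on a set of measure $2x_0^2$ and $M_1=0$ elsewhere, so $\|\tilde M_1\|_1\le Cx_0$. The $j$-th term of the series is supported in $[-j-1,j+1]$. For small $x_0$ it follows that $|\gamma(t)|\le Cx_0e^{-|t|}$ and that $\gamma$ stays in a bounded set of Schwartz space. Moreover $\gamma(-t)=\overline{\gamma(t)}$. The identity $\gamma+\tilde M_1*\gamma=\tilde B$ gives
$$\hat\gamma(\xi)\big(2\pi ir\,e^{-1-\xi/\Omega}+\hat M_1(\xi)\big)\simeq\hat B(\xi),\qquad|\xi|\le\kappa/4. \tag{14}$$

The function $\mathcal K=g+2\operatorname{Re}(\gamma e^{-i\Omega t})$ is even, and it is at least $g/2$ when $x_0$ is small. Set $K_k=\varepsilon\mathcal K(\varepsilon k)$ for $0<|\varepsilon k|\le\kappa$ and $K_k=0$ for $|\varepsilon k|>\kappa$. Fix $K_0$ by $\sum K_k=J$.

**Lemma 3.** *For large $\kappa$, the kernel $K$ is a window of range $\kappa^{\ell+3}$, and $K_k\ge c\varepsilon$ for $|\varepsilon k|\le1$. On the upper line, $KM\simeq u$.*

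*Proof.* Let $\mathcal K^\sharp=\Pi g+2\operatorname{Re}(e^{-i\Omega t}\Pi\gamma)$, and set $K_k^\sharp=\varepsilon\mathcal K^\sharp(\varepsilon k)$ for all $k$. By Poisson summation the symbol of $K^\sharp$ is $\sum_n\widehat{\mathcal K^\sharp}(\xi+n\Lambda)$. It is supported in the bands at $\{0,\pm\Omega\}+\Lambda\mathbb Z$ and equals $J$ at $\xi=0$.

So $K-K^\sharp$ has sum zero and is negligible, including its entry at $k=0$. This proves the first two assertions, since $\kappa/\varepsilon\le\kappa^{\ell+3}$. It also gives $KM\simeq K^\sharp M^\sharp$, because the Sobolev norms of $M'$ are moderate.

By (8), the kernel $K^\sharp$ annihilates all terms of $M^\sharp$ with $j\ge2$. By (13), only the bands at $0$ and $\Omega$ receive a non-negligible contribution from $M_0$. The band at $0$ gives $\Pi g*M_0\simeq U_*$, by (4). The band at $\Omega$, including the term $j=1$, gives $Be^{-i\Omega t}$ up to a negligible error, by (14). Their sum is $\simeq u$. ∎

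## 5 Cancelling the oscillations

**The force on a kink.** For a function $f$ on the strip, let $f_s=(f(s+\varepsilon z))_{z\in\mathbb Z}$. On $\ell^2(\mathbb Z)$ we use the norm $\|v\|^2=\varepsilon\sum|v_z|^2$ and the bilinear form $\langle v,v'\rangle=\varepsilon\sum v_zv'_z$. The norm $\|f_s\|$ is at most a constant times the $H^1$ norm of $f$ on the line through $s$.

With $\Theta(x)=e^{-x^2}$, define
$$L_sv=v-K\big(a_sv-\langle\Theta_s,v\rangle\Theta_s\big).$$
This is the linearization of (2), with a rank one term that removes the translation mode. The following lemma is proved in the Appendix.

**Lemma 4.** *If $x_0$ is small and $\kappa$ is large, then $L_s$ is invertible and $\|L_s^{-1}\|$ is moderate, uniformly for $s\in S_*$.*

We now fix $x_0$ and introduce the tuning parameters. For $1\le n\le N$ let
$$D_k^n=2\varepsilon\operatorname{Re}\big(-iB(\varepsilon k)e^{-in\kappa\varepsilon k}\big)\qquad(k\ne0),$$
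and fix $D_0^n$ by $\sum_kD_k^n=0$. This kernel is even. As in Lemma 3, it differs negligibly from the kernel $D^{n\sharp}$ obtained by using $\Pi B$ in place of $B$ for all $k$. The symbol of $D^{n\sharp}$ is even, $\Lambda$-periodic, and supported in the bands at $\pm n\kappa+\Lambda\mathbb Z$.

Let $\tau_0=\kappa^{-A}$, where $A$ is a large constant chosen below. For $\tau\in[-\tau_0,\tau_0]^N$, Lemma 3 shows that
$$K^\tau=K+\sum_{n=1}^N\tau_nD^n$$
is a window of range $\kappa^{\ell+3}$. For $s\in S_*$ we look for $v\in\ell^2$ such that
$$u_s+v=K^\tau\big(\phi(u_s+v)-\beta\,\Theta_s\big),\qquad\beta=\langle\Theta_s,v\rangle. \tag{15}$$
The number $\beta$ measures the force needed to hold the kink at the position described by $s$.

Equation (15) has the form $L_sv=(K^\tau M-u)_s+Q_s(v)$. By Lemma 3 and the maximum principle for $\ell^2$-valued functions,
$$(K^\tau M-u)_s\simeq\sum_n\tau_n(D^nM)_s=O(\kappa^C\tau_0)\qquad\text{on }S_* .$$
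For $\|v\|\le\kappa^{-C}$, the remainder satisfies $\|Q_s(v)\|\le\kappa^C(\|v\|+\tau_0)\|v\|$, and its derivative has norm at most $\kappa^C(\|v\|+\tau_0)$. The exponents $C$ do not depend on $A$.

For large $A$, Lemma 4 and the contraction principle give a unique solution with $\|v\|\le\kappa^C\tau_0$. It is holomorphic in $s$ and continuous in $\tau$. Uniqueness implies
$$v(s+\varepsilon)_z=v(s)_{z+1},\qquad v(\bar s)=\overline{v(s)},\qquad v(-s)_{-z}=-v(s)_z .$$
Hence $\beta$ is $\varepsilon$-periodic, odd, and real on $\mathbb R$:
$$\beta(s)=\sum_{n\ge1}\beta_n(\tau)\sin(n\Lambda s),\qquad\beta_n(\tau)\in\mathbb R.$$

**Response of the harmonics.** Let $s$ lie on the upper line, and pair the equation for $v$ with $M'_s$. Since $KM'\simeq u'$ and $au'=M'$, we have
$$\langle M_s',L_sv\rangle\simeq\beta\,\langle u_s',\Theta_s\rangle .$$
The last factor is $\varepsilon$-periodic, holomorphic and moderate on $S$. Its non-constant Fourier modes are therefore $O(\kappa^Ce^{-\Lambda/\Omega})$ on $S_*$, which is negligible. Its mean is $\int_{\mathbb R}u'\Theta\simeq Z$, where $Z=\int_{\mathbb R}U'\Theta>0$. Thus
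$$Z\beta(s)=\sum_{n'}\tau_{n'}\langle M_s',(D^{n'}M)_s\rangle+O(\kappa^C\tau_0^2).$$
Taking Fourier coefficients along the upper line gives
$$\frac{iZ}2e^{n\Lambda y_*}\beta_n=\sum_{n'}I_{nn'}\tau_{n'}+O(\kappa^C\tau_0^2),\qquad I_{nn'}=\int\big(M'\,D^{n'}M\big)(t+iy_*)\,e^{in\Lambda t}dt. \tag{16}$$

**Lemma 5.** *Let $1\le n,n'\le N$. If $n\ne n'$, then $I_{nn'}$ is negligible. For large $\kappa$ we have $\operatorname{Im}I_{nn}\ge1$.*

*Proof.* Replace $M$ and $D^{n'}$ by $M^\sharp$ and $D^{n'\sharp}$. Write the integral in Fourier variables and symmetrize under $\xi\mapsto n\Lambda-\xi$, which preserves the symbol of $D^{n'\sharp}$. This gives
$$I_{nn'}\simeq-\frac{in\Lambda}{4\pi}\int\widehat{D^{n'\sharp}}(\xi)\,\widehat{M^\sharp}(\xi)\,\widehat{M^\sharp}(n\Lambda-\xi)\,d\xi .$$
The symbol vanishes near the singular points $\xi=0$ and $\xi=n\Lambda$. Insert (12) and consider a pair of terms with indices $j,j'$.

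If $j,j'\ge1$, a contribution requires $(j+j')\Omega=n\Lambda$. This is excluded by (8), because $0<j+j'<q$.

If $j=j'=0$, one of the two arguments is at least $\Lambda/2$. The contribution is negligible by (13).

The mixed terms occur twice, so we may let $\hat M_0$ carry the argument $\xi$. By (13), only the band at $n'\kappa$ matters. The other factor requires $n\Lambda-n'\kappa=j\Omega$, that is,
$$n-n'=(j-n\kappa)\,p .$$
Since $|n-n'|<p$, this forces $n=n'$ and $j=n\kappa$, so that $\kappa\le j\le p$. On the band at $n\kappa$ we have $e^{-\xi/\Omega}=1+O(1/\kappa)$. By Parseval's identity and (11),
$$I_{nn}=2\pi rn\Lambda\Big(\int(-iB)M_j+o(1)\Big)=2\pi i\,rn\Lambda\Big((1-1/p)^{j+1}\int\chi^{j+1}+o(1)\Big).$$
The main term in the last bracket is bounded below by a positive constant, because $j\le p$ and $\chi=1$ on an interval. ∎

**Proof of Theorem 1.** Take $A$ larger than the exponent $C$ in (16). By Lemma 5, $\beta_n$ has the sign of $\tau_n$ on the two faces $\tau_n=\pm\tau_0$ of the cube. The Poincaré-Miranda form of Brouwer's theorem then gives a $\tau$ with
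$$\beta_1=\dots=\beta_N=0 .$$
For large $A$ we have $|\beta|\le1$ on $S_*$, so $|\beta_n|\le2e^{-n\Lambda y_*}$ for all $n$. On the real axis, therefore, $|\beta|\le4e^{-(N+1)\Lambda y_*}$.

Define $\mathfrak m(s)=\phi(u(s)+v(s)_0)-\beta(s)\Theta(s)$. On $\mathbb R$ this function is continuous and tends to $\pm m_+$ at $\pm\infty$. By (15),
$$\mathfrak m=\phi(K^\tau\mathfrak m)-\beta\Theta .$$
Since $\phi'$ is bounded below on the relevant real interval and $y_*>1$, Lemma 1 applies with $\eta=e^{-N\Lambda}$. Hence
$$h_c(K^\tau)\le\exp(-\kappa^{2\ell+1}).$$

The function $\beta$ is orthogonal to all trigonometric polynomials in $\Lambda s$ of degree at most $N$. It therefore has at least $2N+2$ zeros in $[0,\varepsilon)$: otherwise one such polynomial would have the same sign as $\beta$ everywhere. Each zero $s$ gives a solution $\mathfrak m_s$ of (2) at $h=0$. Taking the supremum and infimum in (2) shows that its values lie in $[-m_+,m_+]$, so it is a kink.

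No two of these kinks are translates. Indeed, $\mathfrak m-\mu$ is holomorphic and uniformly $o(1)$ for $|\operatorname{Im}s|\le1$. So $\mathfrak m$ is strictly increasing on $[-1,1]$, and each value it takes on $[0,\varepsilon)$ is taken at no other real point.

Given $w$, take $\kappa=\lfloor w^{1/(\ell+3)}\rfloor$. Then $K^\tau$ is a window of range $w$, with
$$\kappa^{2\ell+1}\sim w^{2-5/(\ell+3)},\qquad N\sim w^{1-4/(\ell+3)} .$$
Choosing $\ell$ with $5/(\ell+3)<\alpha$ completes the proof. ∎

## 6 A lower bound for all windows

This section does not use the modulated window. Constants depend only on $J$.

A small pinning field produces many interfaces of nearly minimal free energy. They force the minimal free energy, which is a concave function of $X$, to have an approximate corner in $4w$ independent directions. Such corners are too rare to be reached by adjusting $w$ couplings.

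**Free energy of an interface.** Let $\mathcal M$ be the set of non-decreasing sequences with limits $\pm m_+$. Define
$$F(m)=\frac14\sum_{z,k}K_k(m_{z+k}-m_z)^2+\sum_zW(m_z),\qquad E(X,K)=\inf_{\mathcal M}F .$$
For $m\in\mathcal M$ we have $\sum_z(m_{z+k}-m_z)^2\le4|k|$. A step profile thus gives $E\le Jw$. Replacing $K$ by another window $K'$ of range $w$ changes $F$ and $E$ by at most $w\|K-K'\|_1$.

**Lemma 6.** *There is $h_0>0$ such that the following holds whenever $h_c(K)<h\le h_0$. For every $t\in[0,m_+/2]$ there is $m\in\mathcal M$ with $m_0=t$ and*
$$F(m)\le E+Cwh. \tag{17}$$

*Proof.* Let $T$ be the increasing affine map from $[-m_+,m_+]$ onto $[m_-(h),m_+(h)]$. It differs from the identity by $O(h)$. Put
$$W^\pm(y)=\Phi(Ty)-hTy-\Phi(m_\pm(h))+hm_\pm(h).$$
The functions $W^\pm$ and $W$ vanish to second order at $\pm m_+$, and their second derivatives differ by $O(h)$. By a),
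$$W^-=(1+O(h))W\ \text{ on }[-m_+,m_+/2],\qquad W^+=(1+O(h))W\ \text{ on }[0,m_+].$$
The difference $W^+-W^-$ does not depend on $y$. It is positive, since it vanishes at $h=0$ and its derivative in $h$ is $m_+(h)-m_-(h)$.

Call a sequence $y$ admissible if it is non-decreasing, takes values in $[-m_+,m_+]$, and has $y_0\le t$. Over such sequences, minimize
$$\tilde F(y)=\frac14\sum_{z,k}K_k(Ty_{z+k}-Ty_z)^2+\sum_{z\le0}W^-(y_z)+\sum_{z>0}W^+(y_z).$$
All terms are non-negative, and $\tilde F\ge(1-Ch)F$. Any element of $\mathcal M$ can be translated so that $y_0\le0<y_1$. It is then admissible and satisfies $\tilde F\le(1+Ch)F$. By compactness and Fatou's lemma a minimizer $y$ exists. Finiteness of $\tilde F(y)$ forces $y\in\mathcal M$, and $y$ satisfies (17).

It remains to show that $y_0=t$. Suppose that $y_0<t$, and let $m=Ty$. The gradient of $\tilde F$ with respect to $m$ is the square summable sequence
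$$\Gamma(m)_z=\Phi'(m_z)-h+\sum_kK_k(m_z-m_{z+k}).$$
For small $\theta>0$, the map $m\mapsto m-\theta\Gamma(m)$ preserves order, commutes with translations, and fixes the constants $m_\pm(h)$. It therefore keeps our minimizer admissible. It also lowers $\tilde F$ unless $\Gamma(m)=0$. So $m$ is a kink at field $h$, which contradicts $h>h_c(K)$. ∎

**Independent interfaces.** The functional $F$ is affine in $X$. The coefficient of $X_j$ is
$$\nu_j(m)=\sum_z(v_z^2-\lambda^2)^2(v_z/R)^{2j},\qquad v_z=\operatorname{artanh}m_z .$$
By a), $0\le\nu_j(m)\le CF(m)(\lambda/R)^{2j}$. Hence $E$ is concave in $X$ and continuous for the product topology.

**Lemma 7.** *For large $w$ there is an integer $d=d(J,w)$, with $4w\le d\le Cw^2$, for which the following holds. If $h_c(K)<h\le h_0$, there are $m^0,\dots,m^{4w}\in\mathcal M$ satisfying (17) such that the vectors $\nu(m^i)=(\nu_j(m^i))_{j<d}$ span a simplex of $4w$-dimensional volume at least $e^{-Cw^3}$.*

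*Proof.* Use the variable $s=v^2/\lambda^2\in[0,1]$, and let $[0,s_1]$ correspond to $|m|\le m_+/2$. A profile satisfying (17) has $\sum_z(v_z^2-\lambda^2)^2\le Cw$. So $4w$ such profiles together have at most $n=C_0w^2$ sites with $s\le s_1$, for a suitable integer $C_0\geq1$.

Choose $m^0$ by Lemma 6, and suppose that $m^0,\dots,m^{i-1}$ have been chosen. Let $Q$ be the monic polynomial whose roots are the values of $s$ in $[0,s_1]$ taken by these profiles. Then $|Q|\le1$ on $[0,1]$. Chebyshev's bound for monic polynomials gives $\max_{[0,s_1/2]}|Q|\ge(s_1/8)^n$.

Let $P_i$ be the polynomial $Q(s)^2(1-s)^{C_1n}$, normalized to have maximum $1$ on $[0,1]$. If the integer $C_1$ is large enough, then $P_i\le e^{-n}$ on $[s_1,1]$. Its maximum is thus attained in $[0,s_1]$. By Lemma 6, choose $m^i$ so that $m_0^i$ corresponds to this maximum.

Set $d=(C_1+2)n+1$. There is a linear form $\Xi_i$ on $\mathbb R^d$ with
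$$\Xi_i(\nu(m))=\sum_z(v_z^2-\lambda^2)^2P_i(v_z^2/\lambda^2).$$
Its norm is at most $e^{Cd}$, because a polynomial of degree less than $d$ that is bounded by $1$ on $[0,1]$ has coefficients at most $e^{Cd}$.

Consider the matrix with entries $\Xi_i(\nu(m^j)-\nu(m^0))$, for $1\le i,j\le4w$. All entries are $O(w)$. The diagonal entries are at least some $c>0$, and the entries with $j<i$ are $O(we^{-n})$. Its determinant is therefore at least
$$c^{4w}-(4w)!\,(Cw)^{4w}e^{-n}\ge\tfrac12c^{4w}.$$
Dividing by $(4w)!\prod_i\|\Xi_i\|\le e^{Cw^3}$ gives a lower bound for the volume. ∎

**Corners of concave functions.** Let $E$ be a continuous concave function on a cube $\mathcal Q\subset[-H,H]^d$, and let $0<\eta\le1\le H$. Call $\nu$ an *$\eta$-supergradient at $X$* if
$$E(X')\le E(X)+\nu\cdot(X'-X)+\eta\quad\text{for all }X'\in\mathcal Q .$$
The $\eta$-supergradients at a point form a convex set.

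**Lemma 8.** *Let $\mathcal B$ be the set of $X\in\mathcal Q$ at which the $\eta$-supergradients in $[-H,H]^d$ contain a $k$-simplex of volume at least $\mathcal V$. Then the Lebesgue measure of $\mathcal B$ is at most $(48H\sqrt d)^d\,\eta^{k/2}/\mathcal V$.*

*Proof.* We use Minty's change of variables $(X,\nu)\mapsto X-\nu$ [15]. Let $\nu,\nu'$ be $\eta$-supergradients at $X,X'$. Adding the two defining inequalities gives
$$\big((X-\nu)-(X'-\nu')\big)\cdot(X-X')\ge|X-X'|^2-2\eta .$$
If $|X-X'|\ge2\sqrt\eta$, the points $X-\nu$ and $X'-\nu'$ are thus at distance at least $\sqrt\eta$.

Take a maximal $2\sqrt\eta$-separated subset of $\mathcal B$. For each of its points $X$, with simplex $\Sigma_X$, thicken $X-\Sigma_X$ by a centred orthogonal $(d-k)$-cube of side $\frac12\sqrt{\eta/d}$. The resulting sets are disjoint and lie in $[-3H,3H]^d$. Their number is therefore at most $(6H)^d(2\sqrt{d/\eta})^{d-k}/\mathcal V$. The cubes of side $4\sqrt\eta$ about the chosen points cover $\mathcal B$. ∎

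**Proof of Theorem 2.** Let $h=e^{-C_*w^2}$. Round $K_1,\dots,K_w$ down to multiples of $h/(4w)$ and adjust $K_0$. This produces a set $\mathcal N$ of at most $(Cw/h)^w$ windows such that every window of range $w$ is within $\ell^1$ distance $h$ of one of them.

Suppose that for a given $X$ some window has $h_c(K)<h$, and let $K'\in\mathcal N$ be its approximation. The profiles of Lemma 7 minimize the free energy for $K'$ to within $\eta=Cwh$. Their vectors $\nu(m^i)$ are therefore $\eta$-supergradients of $E(\cdot,K')$, viewed as a function of $X_0,\dots,X_{d-1}$ with the other coordinates fixed. So $X$ satisfies the condition of Lemma 8 with $k=4w$, $H=Cw$ and $\mathcal V=e^{-Cw^3}$.

For fixed $K'$ this condition defines a closed set of sequences $X$. By Lemma 8 and Fubini's theorem, its probability is at most
$$(2\delta)^{-d}(Cw\sqrt d)^d(Cwh)^{2w}e^{Cw^3}\le e^{C'w^3}h^{2w}.$$
Summing over $\mathcal N$ gives at most $e^{C''w^3}h^w$, where $C''$ does not depend on $C_*$. Taking $C_*=C''+1$ completes the proof. ∎

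## 7 Conclusion

The exponential law of [1] can be beaten by changing the couplings alone. At a fixed subcritical temperature, ferromagnetic windows of range $w$ can cancel $w^{1-o(1)}$ harmonics of the pinning force and bring the pinning field down to $\exp(-w^{2-o(1)})$. For almost every free energy in the family (1), the exponent $2$ cannot be improved.

Theorem 2 says nothing about a single prescribed $X$, so it remains open whether the CW model itself obeys a lower bound $e^{-Cw^2}$. We also do not know whether the loss $\alpha$ in Theorem 1 can be removed. The construction requires very large $w$ and very precise couplings, and is not meant as a practical design. It would be interesting to know how much can be gained by one window over a whole interval of temperatures, and whether the same method applies to the density evolution equations of coupled codes.

## 8 Appendix

We prove Lemma 4. We use the following standard facts about a trace class operator $\mathcal A$ with singular values $\sigma_j$ [16, Chapters IV and V]. The determinant $\det(I-\mathcal A)$ is multiplicative and depends holomorphically on $\mathcal A$. It vanishes exactly when $I-\mathcal A$ is not invertible. Finally,
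$$|\det(I-\mathcal A)|\le\prod_j(1+\sigma_j),\qquad|\det(I-\mathcal A)|\,\|(I-\mathcal A)^{-1}\|\le\prod_j(1+\sigma_j). \tag{18}$$

Let $\bar L_s$ be defined like $L_s$, with $K^\sharp$ in place of $K$ and with $a$ replaced by the truncation
$$\bar a=\phi'(U)+\phi''(U)G+\tfrac12\phi'''(U)G^2 .$$
This function is holomorphic in the whole interior of $S$. Put $a_\infty=\phi'(\lambda)$. Then $Ja_\infty<1$, because $\Phi''(m_+)>0$.

**The real axis.** Consider on $L^2(\mathbb R)$ the operator
$$\mathcal Lv=v-g*\Big(\phi'(U)v-\Theta\int\Theta v\Big).$$
It is a compact perturbation of the invertible operator $v\mapsto v-a_\infty g*v$, so it is invertible if it is injective.

Let $\mathcal Lv=0$. We have $g*\mu'=U'$ and $\phi'(U)U'=\mu'>0$, so integrating against $\mu'$ gives $\int\Theta v=0$. Then $|v|\le g*(\phi'(U)|v|)$, and integrating against $\mu'$ shows that equality holds. Since $g>0$, the function $v$ has constant phase. Together with $\int\Theta v=0$, this gives $v=0$.

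Identify sequences with step functions of mesh $\varepsilon$, and extend $\bar L_0$ by the identity on their orthogonal complement. By Schur's test, the part of $K^\sharp$ coming from $\Pi g$ converges in norm to convolution with $g$. The modulated part has norm at most $Cx_0+o(1)$. Also $\bar a\to\phi'(U)$ uniformly on $\mathbb R$. Thus $\|\bar L_0-\mathcal L\|\le Cx_0+o(1)$. For small $x_0$, the inverse $\bar L_0^{-1}$ exists and is bounded uniformly in large $\kappa$.

**Continuation to the strip.** Since $\|K^\sharp\|\le J+o(1)$, the operator $L_\infty=I-a_\infty K^\sharp$ has a uniformly bounded inverse. Write $\bar L_s=L_\infty(I-\mathcal A_s)$, where
$$\mathcal A_s=L_\infty^{-1}K^\sharp\big(\bar a_s-a_\infty-\Theta_s\langle\Theta_s,\cdot\rangle\big).$$
We estimate $\mathcal A_s$ on the wider strip $|\operatorname{Im}s|\le\pi/2-1/(2\Omega)$. There (5) and (10) give
$$|\bar a(t+iy)-a_\infty|\le C\min(\Omega^2,t^{-2}). \tag{19}$$

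Let $F(t,t')$ be a Schwartz function, and let $t,t'$ range over a translate of $\varepsilon\mathbb Z$. The trace norm of the matrix $\varepsilon F(t,t')$ is bounded by a Schwartz seminorm of $F$, uniformly in $\varepsilon\le1$ and in the translate. To see this, expand $F$ in products of Hermite functions. The coefficients decay rapidly, while the norms of the sampled Hermite functions grow at most polynomially.

The operator $K^\sharp$ is a sum of three terms. Up to diagonal unitary factors, each has matrix $\varepsilon k(t-t')$, with $k$ in a bounded set of Schwartz space. Split $\bar a-a_\infty$ by a smooth non-negative partition of unity $\sum_{n\in\mathbb Z}\chi_1(t'-n)=1$, where $\chi_1$ is compactly supported and equals $1$ near $0$. By (19), the piece with $n\ne0$ contributes trace norm $O(n^{-2})$. For $n=0$, write
$$k(t-t')=k(t)-t'k'(t)+t'^2F(t,t').$$
The function $F(t,t')\chi_1(t')$ stays in a bounded set of Schwartz space, and $t'^2(\bar a-a_\infty)$ is bounded by (19). So the last term contributes a bounded trace norm.

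Thus $\mathcal A_s$ is the sum of an operator of bounded trace norm and a moderate operator of rank at most six. It follows that $\prod_j(1+\sigma_j(\mathcal A_s))$ is moderate.

The function $\Delta(s)=\det(I-\mathcal A_s)$ is therefore holomorphic and moderate on the wider strip. It is $\varepsilon$-periodic, because $\mathcal A_{s+\varepsilon}$ is conjugate to $\mathcal A_s$ by the shift. Estimating its Fourier coefficients on the boundary of the wider strip gives
$$\Delta(s)=\Delta(0)+O\big(\kappa^Ce^{-\Lambda/(2\Omega)}\big)\simeq\Delta(0),\qquad s\in S_* .$$
At $s=0$ the function $\bar a$ is bounded, so $\mathcal A_0$ itself has bounded trace norm. Hence
$$1/\Delta(0)=\det\big(I+\mathcal A_0(I-\mathcal A_0)^{-1}\big)$$
is bounded. We conclude that $|\Delta|\ge c>0$ on $S_*$. By (18), $\bar L_s^{-1}$ is moderate there.

**The remaining harmonics.** Let $\mathcal E=a-\bar a$. By (12), on the upper line
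$$\mathcal E\simeq\sum_{3\le j<q/2}e^{-ij\Omega t}\,\Pi a_j .$$
Place multiplication by the $j$-th term between two factors $K^\sharp$. Three band half-widths add up to less than $\kappa$, so the product vanishes unless $(j+n)\Omega\in\Lambda\mathbb Z$ for some integer $|n|\le2$. This is excluded by (8). Therefore $K^\sharp\mathcal E_sK^\sharp$ has negligible norm on the upper line. By complex conjugation and the maximum principle, the same holds on all of $S_*$.

Write $\bar L_s=I-K^\sharp Y_s$, where $Y_s$ is moderate. Then
$$\bar L_s^{-1}K^\sharp=K^\sharp\big(I+Y_s\bar L_s^{-1}K^\sharp\big).$$
The moderate operator $T_s=\bar L_s^{-1}K^\sharp\mathcal E_s$ thus has a negligible square, since $T_s^2$ contains the factor $K^\sharp\mathcal E_sK^\sharp$. Hence $(I-T_s)^{-1}=(I+T_s)(I-T_s^2)^{-1}$ is moderate. Finally $L_s\simeq\bar L_s(I-T_s)$ in operator norm, which proves Lemma 4. ∎

## References

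[1] S. H. Hassani, N. Macris, R. Urbanke, *Chains of mean field models*, arXiv:1105.0807.

[2] S. Kudekar, T. Richardson, R. Urbanke, *Threshold saturation via spatial coupling: why convolutional LDPC ensembles perform so well over the BEC*, arXiv:1001.1826.

[3] A. Yedla, Y.-Y. Jian, P. S. Nguyen, H. D. Pfister, *A simple proof of threshold saturation for coupled scalar recursions*, arXiv:1204.5703.

[4] S. Kudekar, T. Richardson, R. Urbanke, *Wave-like solutions of general one-dimensional spatially coupled systems*, arXiv:1208.5273.

[5] F. Caltagirone, S. Franz, R. G. Morris, L. Zdeborová, *Dynamics and termination cost of spatially coupled mean-field models*, arXiv:1310.2121.

[6] M. Jenkinson, M. I. Weinstein, *Discrete solitary waves in systems with nonlocal interactions and the Peierls-Nabarro barrier*, arXiv:1601.04598.

[7] S. Flach, Y. Zolotaryuk, K. Kladko, *Moving lattice kinks and pulses: an inverse method*, arXiv:patt-sol/9812004.

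[8] J. M. Speight, *Topological discrete kinks*, arXiv:hep-th/9812064.

[9] I. V. Barashenkov, O. F. Oxtoby, D. E. Pelinovsky, *Translationally invariant discrete kinks from one-dimensional maps*, arXiv:nlin/0506007.

[10] V. M. Karpan, Y. Zolotaryuk, P. L. Christiansen, A. V. Zolotaryuk, *Discrete kink dynamics in hydrogen-bonded chains I: the one-component model*, arXiv:nlin/0208049.

[11] V. G. Gelfreich, V. F. Lazutkin, *Splitting of separatrices: perturbation theory and exponential smallness*, Russian Math. Surveys 56 (2001).

[12] R. Mañé, *Generic properties and problems of minimizing measures of Lagrangian systems*, Nonlinearity 9 (1996).

[13] P. Bernard, G. Contreras, *A generic property of families of Lagrangian systems*, Ann. of Math. 167 (2008).

[14] H. Berestycki, L. Nirenberg, *On the method of moving planes and the sliding method*, Bol. Soc. Brasil. Mat. 22 (1991).

[15] G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J. 29 (1962).

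[16] I. C. Gohberg, M. G. Krein, *Introduction to the Theory of Linear Nonselfadjoint Operators*, American Mathematical Society, 1969.
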